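# Maximally Stochastic Diffusion Sampling Selects Modes by Dimension and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

StoMax, the maximally stochastic sampler of Ni et al. [2026], improves the validity of generated molecules. Its increments do not shrink as the time grid is refined, so continuous-time theory does not identify the distribution it generates. We determine this distribution in the many-step limit, with the exact score, for data on a finite union of disjoint closed manifolds at distinct mutual distances. Within a component, StoMax samples the intended tempered density. Between components it follows a different rule, with a phase transition at temperature $\tau=1/\sqrt2$. Above this value only the components of highest dimension survive, and below it only those of lowest dimension. The intended target has its transition at $\tau=1$, so at intermediate temperatures the sampler and its target select opposite components. We obtain the exact order at which the other components disappear, and an explicit formula for the surviving weights in terms of density and curvature at the points of closest approach. For rigid conformers, the formula reduces to inertia tensors.

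## 1 Introduction

Molecular distributions concentrate near low-dimensional sets. The rotations of a rigid conformer form a three-dimensional manifold, those of a linear conformer form a two-dimensional one, and each free torsion adds a dimension. A sampler must reproduce the density along each such set and also divide its mass correctly among them.

Ni et al. [2026] propose a family of samplers for such data, controlled by stochasticity and a temperature $\tau$. The member that fully refreshes the noise is called StoMax. For the forward process $x_t=\mu_tx_0+\sigma_t\epsilon$ and the grid $t_k=1-k/N$, it reads

$$
x_{k+1}=\frac{\mu_{k+1}}{\mu_k}\Big(x_k+\sigma_k^2\nabla\log p_{t_k}(x_k)\Big)+\tau\sqrt{2\sigma_k\sigma_{k+1}}\;\xi_k,\qquad \xi_k\sim\mathcal N(0,I), \tag{1}
$$

where the subscript $k$ refers to time $t_k$. The intended target is proportional to $p_0^{1/\tau^2}$. Ni et al. point out that the increments of (1) stay large as the step size vanishes, which places it outside their SDE analysis. We ask: **which modes does StoMax generate, and in what proportions?**

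The answer is governed by rare jumps between components. The jumps in the two directions have the same exponential cost, so a large-deviation calculation cannot decide the question. We compare their prefactors. The main obstacle is that the chain is not reversible, and its drift becomes discontinuous in the small-noise limit at the very points where the jumps land.

We make three contributions.

1. **Dimension selection.** We locate the transition at $\tau=1/\sqrt2$ and give matching upper and lower bounds on the mass of every component (Theorem 2.1).
2. **The limit law.** We compute the weights of the surviving components (Theorem 2.2).
3. **Molecular consequences.** We obtain conformer populations in closed form, and show that no constant temperature removes the bias (Section 3).

Proofs are in Appendix B, and earlier work is discussed in Appendix C.

## 2 The Many-Step Limit from a Geometric Perspective

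### 2.1 Data and Sampling Process

Let $M_1,\dots,M_K\subset\mathbb R^d$ be disjoint, compact, connected, smooth submanifolds without boundary, of dimensions $d_i$. Points are allowed and carry counting measure. The data law is

$$p_0=\sum_i f_i\,\mathrm{vol}_{M_i},\qquad f_i>0\text{ smooth}.$$

We assume that the distances $r_{ij}=\operatorname{dist}(M_i,M_j)$, $i<j$, are distinct. Let $T_i$ be the closed $\delta$-neighborhood of $M_i$, where $\delta>0$ is smaller than every $r_{ij}/4$ and than the reach of every $M_i$. Put $T=\bigcup_iT_i$.

The schedules $\mu,\sigma$ are Hölder continuous on $[0,1]$, with $\mu>0$, $\mu(0)=1$, $\sigma(0)=0$, $\sigma>0$ on $(0,1]$, and $\sigma/\mu$ non-decreasing. The score is exact, $\tau>0$ is constant, and the initial law is arbitrary. Set

$$\alpha=\frac1{2\tau^2},\qquad \varpi_i=\frac{f_i^{2\alpha}\,\mathrm{vol}_{M_i}}{\int_{M_i}f_i^{2\alpha}}.$$

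Let $P(y)=\int e^{-|y-a|^2/2s^2}p_0(da)$, and let $D_s(y)=y+s^2\nabla\log P(y)$ be the posterior mean at noise level $s$. With $Y_k=x_k/\mu_k$ and $s_k=\sigma_k/\mu_k$, update (1) becomes

$$Y_{k+1}=D_{s_k}(Y_k)+\varsigma_k\xi_k,\qquad \varsigma_k^2=\frac{s_ks_{k+1}}{\alpha}\,\frac{\mu_k}{\mu_{k+1}}. \tag{2}$$

The output is $Y_N=x_N$. Our proofs use only two properties of the noise scale:

$$\varsigma_k\le Cs_k,\qquad |\varsigma_k^2-s_k^2/\alpha|\le Cs_k(s_k-s_{k+1})+CN^{-c}s_k^2. \tag{3}$$

They therefore also cover, with $\alpha=1$, the choice $\varsigma_k=s_{k+1}$. This is the fully refreshed member of the DDIM family [Song et al., 2021].

### 2.2 Analysis of Temperature

**Theorem 2.1 (Dimension Selection).** *As $N\to\infty$, we have $\mathbb P(Y_N\in T)\to1$ and*

$$\mathbb P(Y_N\in T_i)\asymp\frac{(\log N)^{(1-\alpha)d_i/2}}{\sum_j(\log N)^{(1-\alpha)d_j/2}}, \tag{4}$$

*with constants independent of $N$ and of the initial law. Conditionally on $Y_N\in T_i$, the law of $Y_N$ converges weakly to $\varpi_i$.*

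For singular $p_0$, we read the intended target $p_0^{1/\tau^2}$ as the limit of the normalized density $P^{1/\tau^2}$ when $s\to0$. By Laplace's method, this density gives $T_i$ a mass proportional to

$$(1+o(1))\,(2\pi s^2)^{(2\alpha-1)d_i/2}\,(2\alpha)^{d_i/2}\int_{M_i}f_i^{2\alpha},$$

and its conditional law on $T_i$ tends to $\varpi_i$. StoMax is therefore correct within each component. Table 1 compares the components that survive.

**Table 1: Components with positive limiting mass.**

| Temperature | Intended target | StoMax |
|---|---|---|
| $\tau>1$ | highest dimension | highest dimension |
| $\tau=1$ | all | highest dimension |
| $1/\sqrt2<\tau<1$ | lowest dimension | highest dimension |
| $\tau=1/\sqrt2$ | lowest dimension | all |
| $\tau<1/\sqrt2$ | lowest dimension | lowest dimension |

In particular, at unit temperature StoMax eventually loses every lower-dimensional component, however much data mass it carries. Write $\mathcal S$ for the set of survivors, that is, the indices maximizing $(1-\alpha)d_i$.

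### 2.3 Analysis of Geometry

For $a\in M_i$ and a normal vector $n$ at $a$, let $S_a(n)$ be the shape operator. It is the symmetric operator on the tangent space with $\langle S_a(n)\dot\gamma,\dot\gamma\rangle=\langle n,\ddot\gamma\rangle$ at $a$, for curves $\gamma$ in $M_i$. If $a$ is the unique nearest point of $M_i$ to $z$, and $S=S_a(z-a)$ satisfies $I-S\succ0$, define

$$R_i(z)=\alpha^{d_i/2}\;\frac{\int_{M_i}f_i^{2\alpha}}{f_i(a)^{\alpha}}\;\det(I-S)^{(1-\alpha)/2}\;e^{-\alpha\operatorname{tr}S/2}. \tag{5}$$

Consider the minimum spanning tree of $\{1,\dots,K\}$ with edge lengths $r_{ij}$. For a tree edge $ij$, let $Z_{ij}$ be the set of midpoints of closest pairs in $M_i\times M_j$. Both $R_i$ and $R_j$ are defined on $Z_{ij}$ (Appendix B.1). The exact weights require one more condition.

**(U)** For each tree edge $ij$, the functions $R_i$ and $R_j$ are constant on $Z_{ij}$, with values $R_{ij}$ and $R_{ji}$.

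This holds when the closest pair is unique, or unique up to isometries preserving both components and their densities. No nondegeneracy of the closest pair is needed.

**Theorem 2.2 (Limit Law of StoMax).** *Assume (U). Define $v_1,\dots,v_K>0$, up to a common factor, by $v_i/v_j=R_{ij}/R_{ji}$ on every tree edge. Then*

$$\operatorname{Law}(Y_N)\ \Longrightarrow\ \frac{\sum_{i\in\mathcal S}v_i\,\varpi_i}{\sum_{i\in\mathcal S}v_i}. \tag{6}$$

Among components of equal dimension, the intended weight is the integral in (5). The remaining factors are the bias. They depend on the density and curvature at the contact points, even though the data may almost never come near those points.

## 3 Consequences for Molecular Generation

### 3.1 Rigid Conformers

Represent a centered configuration of $n$ labeled atoms by $a\in\mathbb R^{n\times3}$, with rotation orbit $M_a=\{aQ:Q\in SO(3)\}$. If the data contain both linear and non-linear rigid conformers, Theorem 2.1 shows that the linear ones vanish for $\tau>1/\sqrt2$ and take all the mass for $\tau<1/\sqrt2$.

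For two non-linear conformers, rotate $b$ into optimal alignment with $a$. Then $a^\top b$ is symmetric. Define

$$I_{ab}=\operatorname{tr}(a^\top b)\,I-a^\top b,$$

so that $I_a:=I_{aa}$ and $I_b:=I_{bb}$ are the inertia tensors with unit masses.

**Corollary 3.1 (Conformer Populations).** *Let $p_0=w_a\operatorname{Unif}(M_a)+w_b\operatorname{Unif}(M_b)$, where the orbits are distinct, both conformers are non-linear, and the optimal alignment is unique. The limiting odds of $a$ against $b$ are*

$$\Big(\frac{w_a}{w_b}\Big)^{\alpha}\left[\frac{\det(I_a+I_{ab})}{\det(I_b+I_{ab})}\right]^{\frac{1-\alpha}2}\exp\Big(\frac\alpha4\operatorname{tr}\big[(I_a^{-1}-I_b^{-1})I_{ab}\big]\Big). \tag{7}$$

At $\tau=1$ the true odds enter through their square root. Halving the noise variance gives $\alpha=1$ and restores the exponent, but the curvature factor remains. For example, if $b=\rho a$ with $\rho>1$, this factor is $e^{3(\rho-1/\rho)/4}$ in favor of the more compact structure.

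### 3.2 Flexible Structures

When the density varies along a component, its value at a single point can control the outcome.

**Corollary 3.2 (Contact-Point Bias).** *Let $K=2$ and $d_1=d_2\ge1$, with a unique closest pair $(a,a')$. Fix any $\tau>0$.*

1. *If a reflection exchanges $M_1$ and $M_2$, the limiting odds of $M_1$ against $M_2$ equal the intended odds multiplied by $\big(f_2(a')/f_1(a)\big)^{1/(2\tau^2)}$.*
2. *With or without this symmetry, every value in $(0,\infty)$ is the limiting odds for some smooth positive densities arbitrarily close to $p_0$ in total variation.*

In part 1, whenever $f_1(a)\ne f_2(a')$, lowering the temperature increases the error in the log-odds.

## 4 Conclusion

We have identified the many-step limit of StoMax on unions of manifolds. Its density within a component follows the nominal temperature. Its choice of component follows a temperature parameter $\sqrt2$ times larger, with explicit corrections from curvature and contact densities. These effects are present with a perfect score, so population shifts under StoMax need not indicate a defect of the trained model.

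## A Motivation

This heuristic is not used in the proofs. Along a component, (2) is a small Langevin step, which equilibrates to $f_i^{2\alpha}$. In the normal directions the denoiser erases the displacement, and the new noise has variance $s^2/\alpha$. The normal profile is therefore that of $P^\alpha$, whereas the intended profile is that of $P^{2\alpha}$.

Jumps between components are normal displacements, so they respond to the exponent $\alpha$. The mass of $P^\alpha$ near $M_i$ scales like $s^{(\alpha-1)d_i}$, up to a common factor. Jumps stop when $s^2\asymp1/\log N$, which suggests (4).

## B Theoretical Proofs

### B.1 Notation and Standard Tools

Constants $c,C>0$ may change from line to line. We write $O(s^\infty)$ for a quantity that is $O(s^p)$ for every $p$. Put $L=\log(1/s)$ and $n_s=\lceil s^{-3}\rceil$, and let $g$ be the density of $\mathcal N(0,s^2I/\alpha)$.

For an index set $A$, let $M_A$ and $T_A$ be the corresponding unions, and define

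$$\ell_A=\operatorname{dist}(\cdot,M_A),\qquad P_A(x)=\int_{M_A}e^{-|x-a|^2/2s^2}p_0(da),\qquad D_A=x+s^2\nabla\log P_A.$$

Note that $P_A\le e^{-\ell_A^2/2s^2}$. Sections B.2–B.4 concern the **fixed-level chain**, with transition density $g(z-D(y))$, where $D=D_s$ and $s\to0$. Throughout, $\Omega$ is a fixed large ball.

We use three standard facts. For background on the last two, see Rosenberg [1997].

**(T1) Laplace's method.** Call $z$ *regular* for $M_i$ if it has a unique nearest point $\Pi_iz\in M_i$ and $S=S_{\Pi_iz}(z-\Pi_iz)$ satisfies $I-S\succ0$. Regular points form an open set on which $\Pi_i$ is smooth. Put $J_i(z)=\det(I-S)^{-1/2}$. Uniformly on compact sets of regular points, for smooth $\varphi$,

$$\int_{M_i}\varphi(a)e^{-|z-a|^2/2s^2}da=(2\pi s^2)^{d_i/2}J_i(z)\,e^{-\ell_i(z)^2/2s^2}\big(\varphi(\Pi_iz)+O(s^2)\big).$$

The remainder is also $O(s^2)$ in $C^1$, and $\varphi$ may depend smoothly on $z$.

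**(T2) Spectrum.** For $d_i\ge1$, the operator $\mathcal L=\frac1{2\alpha}\Delta+\nabla\log f_i\cdot\nabla$ on $M_i$ has an orthonormal eigenbasis $\varphi_l$ in $L^2(\varpi_i)$. Here $\mathcal L\varphi_l=-\lambda_l\varphi_l$, $\varphi_0=1$, and for $l\ge1$ we have $\lambda_l\ge cl^c$ and $\|\varphi_l\|_{C^3}\le C\lambda_l^C$.

**(T3) Heat kernel.** The kernel $h_t$ of $\exp(t\Delta/2\alpha)$ on $M_i$ satisfies, uniformly as $t\to0$,

$$h_t(a,a')=(2\pi t/\alpha)^{-d_i/2}e^{-\alpha\varrho^2/2t}\big(1+O(\varrho^2+t)\big)+O(t^\infty),$$

where $\varrho$ is the geodesic distance. Its $C^p$ norms grow at most polynomially in $1/t$.

**The denoiser near the data.** Let $H$ be the normal vector field with $\langle H(a),n\rangle=\operatorname{tr}S_a(n)$. On $M_i$ we have $\nabla\log J_i=H/2$. For $y\in T_i$ and $a=\Pi_iy$, the other components contribute $O(e^{-c/s^2})$ to $D(y)$, so (T1) gives

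$$D(y)=a+s^2B(a)+O\big(s^2\ell_i(y)+s^4\big),\qquad B=\nabla\log f_i+\tfrac12H. \tag{8}$$

Hence a step from $T_i$ leaves $T_i$ with probability at most $e^{-c/s^2}$. On $M_i$, the Euclidean gradient and Laplacian of $\varphi\circ\Pi_i$ equal the intrinsic ones of $\varphi$. For $Y'=D(y)+\varsigma\xi$ with $\varsigma\le Cs$, Taylor's theorem therefore yields

$$\mathbb E[\varphi(\Pi_iY');Y'\in T_i]=\Big(\varphi+s^2\nabla\log f_i\cdot\nabla\varphi+\tfrac{\varsigma^2}2\Delta\varphi\Big)(a)+O\big((s^3+s^2\ell_i(y))\|\varphi\|_{C^3}\big). \tag{9}$$

**Geometry of a cut.** Fix a nonempty proper index set $A$. Let $i\in A$ and $j\notin A$ be the unique pair with $r:=r_{ij}=\operatorname{dist}(M_A,M_{A^c})$. Every tree edge arises in this way. Write $Z$ for the set of midpoints of closest pairs. Since $\ell_A+\ell_{A^c}\ge r$, it equals $\{\max(\ell_A,\ell_{A^c})\le r/2\}$.

Let $(a,a')$ be a closest pair. The open ball of radius $r$ about $a'$ misses $M_A$. Thus $a$ is the unique nearest point of $M_A$ to each point of the segment $[a,a')$, and $I-S_a(a'-a)\succeq0$. It follows that $I-S_a(u(a'-a))\succeq(1-u)I$ for $0\le u<1$. The same statements hold with the two sides exchanged.

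We may therefore fix a compact neighborhood $\mathcal O$ of $Z$, disjoint from $T$, whose points are regular for both $M_i$ and $M_j$, and on which $\ell_l\ge\max(\ell_i,\ell_j)+c$ for all $l\ne i,j$.

Call a quantity **negligible** if it is $O(s^\infty)e^{-\alpha r^2/8s^2}$. Finally, set

$$\Gamma=\{\ell_{A^c}\le\ell_A+s\}.$$

For small $s$, this set contains $T_{A^c}$ and misses $T_A$. On it, $\ell_A\ge(r-s)/2$.

### B.2 Excursions Away from the Data

We first show that a crossing of the cut is made by a single jump. The argument needs no information about the medial axis of the data, which may be highly degenerate.

**Lemma B.1 (Excursions).**

(a) *For $y\in\Omega$ and small $s$, we have $\mathbb P_y(Y_1,\dots,Y_{n_s}\notin T)\le e^{-s^{-3}}$.*

(b) *Uniformly for $y\in T_A$, the following event has negligible probability: for some $m\ge2$, we have $Y_1,\dots,Y_{m-1}\notin T_A\cup\Gamma$ and $Y_m\in\Gamma$.*

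*Proof.* Let $\langle\cdot\rangle_x$ denote expectation over $a\in M_A$ under the posterior proportional to $e^{-|x-a|^2/2s^2}p_0(da)$. Its mean is $D_A(x)$. Its total variance is $\operatorname{Var}_x=s^2\operatorname{div}D_A(x)$. Define

$$U=-s^2\log P_A,\qquad W(x)=U(x)-\tfrac12|x-D_A(x)|^2.$$

We have

$$\frac{P_A(z)}{P_A(x)}=\Big\langle e^{(|x-a|^2-|z-a|^2)/2s^2}\Big\rangle_x,\qquad \frac1{P_A(x)}\ge\Big\langle e^{|x-a|^2/2s^2}\Big\rangle_x.$$

The first exponent is affine in $a$. Jensen's inequality gives

$$U(z)\le W(x)+\tfrac12|z-D_A(x)|^2,\qquad 2U(x)\ge\langle|x-a|^2\rangle_x=|x-D_A(x)|^2+\operatorname{Var}_x. \tag{10}$$

In particular $W\ge0$.

*Step 1: a Lyapunov function.* Integrating over a ball of radius $s^2/(1+\ell_A)$ about a nearest point shows that

$$P_A\ge c\,\big(s^2/(1+\ell_A)\big)^d\,e^{-\ell_A^2/2s^2}.$$

Outside $\Gamma$ we have $\ell_{A^c}^2-\ell_A^2\ge s\max(r,\ell_A)$. Hence $P_{A^c}/P_A$ and $|D-D_A|$ are at most $e^{-c/s}$ there.

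Fix $\theta\in(0,\alpha)$ and put $V=e^{\theta W/s^2}\ge1$. For $x\notin\Gamma$, completing the square gives

$$e^{\theta|z-D_A(x)|^2/2s^2}g(z-D(x))\le C\,G_x(z), \tag{11}$$

where $G_x$ is a Gaussian density with covariance $s^2I/(\alpha-\theta)$. Since $D_A$ is bounded, integration by parts yields

$$\int\operatorname{Var}_z\,G_x(z)\,dz=-s^2\int D_A\cdot\nabla G_x\le Cs.$$

If $z\notin T_A$, then $|z-D_A(z)|^2+\operatorname{Var}_z\ge\delta^2$. So either $\operatorname{Var}_z\ge\delta^2/2$, which has $G_x$-probability at most $Cs$, or $V(z)\le e^{-c/s^2}e^{\theta U(z)/s^2}$. Combining this with (10) and (11), for $x\notin\Gamma$,

$$\mathbb E_x\,e^{\theta U(Y_1)/s^2}\le CV(x),\qquad \mathbb E_x[V(Y_1);Y_1\notin T_A]\le Cs\,V(x). \tag{12}$$

The same argument applies when $A$ is the full index set and $\Gamma=\emptyset$. As $V\le e^{C/s^2}$ on $\Omega$, iterating (12) proves (a).

*Step 2: a gap in cost.* We claim that there is $c_0>0$ such that, for small $s$,

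$$U(x)+\tfrac12|z-D_A(x)|^2\ge r^2/8+c_0\qquad(x\notin T_A,\ z\in\Gamma). \tag{13}$$

By (10), twice the left side is at least $|x-D_A(x)|^2+\langle|z-a|^2\rangle_x$. The last term is at least $\ell_A(z)^2\ge(r-s)^2/4$.

If (13) failed, then along a sequence $s\to0$ we would have $|x-D_A(x)|\to0$ and $\langle|z-a|^2\rangle_x\to r^2/4$. Along a subsequence, $z$ would converge to some $z_*\in Z$. The only point of $M_A$ within distance $r/2$ of $z_*$ is $\Pi_iz_*$, so the posterior would concentrate there. Then $D_A(x)$, and hence $x$, would converge to $\Pi_iz_*$. This contradicts $x\notin T_A$.

*Step 3: summation.* By (11) and (13), for $x\notin T_A\cup\Gamma$,

$$\mathbb P_x(Y_1\in\Gamma)\le C\exp\big(\theta(U(x)-r^2/8-c_0)/s^2\big).$$

By (12), the probability in (b) is then at most

$$CV(y)\,e^{-\theta(r^2/8+c_0)/s^2}\sum_{m\ge2}(Cs)^{m-2}.$$

For $y\in T_A$, (T1) and (8) give $W(y)=O(s^2L)$, so $V(y)\le s^{-C}$. The constant $c_0$ does not depend on $\theta$. Choosing $\theta$ close to $\alpha$ proves (b). □

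### B.3 Local Equilibrium on a Component

A jump may have to start within distance $O(s)$ of a contact point. Weak convergence to $\varpi_i$ is therefore insufficient, and we prove a pointwise statement. Put

$$\omega=(2\pi s^2)^{(1-\alpha)/2}.$$

**Lemma B.2 (Density of a Jump).** *Uniformly for $y\in T_i$ and $z\in\mathcal O$,*

$$\mathbb E_y\big[g(z-D(Y_{2n_s}));\,Y_{2n_s}\in T_i\big]=(1+o(1))\,(2\pi s^2/\alpha)^{-d/2}\,\omega^{d_i}\,\frac{P_i(z)^\alpha}{R_i(z)}. \tag{14}$$

*Proof.* By (8) and (T1), for every $y'\in T_i$,

$$g(z-D(y'))\le Cs^{-d}e^{-\alpha\ell_i(z)^2/2s^2}\le s^{-C}P_i(z)^\alpha. \tag{15}$$

We may thus discard events of probability $O(s^\infty)$. Kill the chain at the first $k\ge1$ with $\ell_i(Y_k)>sL$. By (8), this happens by time $2n_s$ with probability $O(s^\infty)$. Write $X_k=\Pi_iY_k$ and $f=f_i$.

We first show that the density of $X_{2n_s}$ converges uniformly to that of $\varpi_i$. This is trivial if $d_i=0$, so assume $d_i\ge1$.

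*Step 1: smooth test functions.* By (9), $e_k=\mathbb E\varphi_l(X_k)$ satisfies

$$e_{k+1}=(1-s^2\lambda_l)e_k+O(s^3L\lambda_l^C)\qquad(k,l\ge1).$$

If $s^2\lambda_l\le1$, iteration gives $|e_k|\le CsL\lambda_l^C$ for $n_s\le k\le2n_s$. If $s^2\lambda_l>1$, the same bound follows from $\|\varphi_l\|_\infty\le C\lambda_l^C$ after increasing the exponent. Expanding in eigenfunctions, we obtain a fixed $p$ such that

$$|\mathbb E\varphi(X_k)-\varpi_i(\varphi)|\le CsL\,\|\varphi\|_{C^p}\qquad(n_s\le k\le2n_s). \tag{16}$$

*Step 2: one step.* Suppose $\ell_i(Y_k)\le sL$ and $X_k=a$. In normal coordinates, the density of $X_{k+1}$ at $a'$ is

$$\int_{n\perp M_i\text{ at }a',\ |n|\le sL}g(w+n)\det\big(I-S_{a'}(n)\big)\,dn,\qquad w=a'-D(Y_k).$$

If $|a'-a|>sL$, this is $O(s^\infty)$ because $\Pi_i$ is Lipschitz on $T_i$. Otherwise, the normal part of $w$ at $a'$ is $O(s^2L^2)$. The Gaussian average of the determinant is then $1+O(s^2L^2)$. By (8), the tangential part of $w$ has squared length

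$$|a'-a|^2-2s^2\langle a'-a,B(a)\rangle+O(s^4L^4)=\varrho^2-2s^2\log\frac{f(a')}{f(a)}+O(s^4L^4).$$

Here we used $\langle a'-a,H(a)\rangle=O(\varrho^2)$ and $|a'-a|^2=\varrho^2+O(\varrho^4)$. By (T3), in both cases the density equals

$$\big(f(a')/f(a)\big)^\alpha\,h_{s^2}(a,a')\,\big(1+O(s^2L^4)\big)+O(s^\infty). \tag{17}$$

*Step 3: smoothing.* The upper and lower bounds in (17) depend on $Y_k$ only through $a$, so they can be iterated. Do so over the last $m=\lceil s^{-2}L^{-5}\rceil$ steps, and put $t=ms^2$. The ratios of $f$ telescope. Given $X_{2n_s-m}=a$, the density of $X_{2n_s}$ is

$$\big(f(a')/f(a)\big)^\alpha\,h_t(a,a')\,\big(1+O(1/L)\big)+O(s^\infty).$$

Apply (16) to $\varphi=f^{-\alpha}h_t(\cdot,a')$, whose $C^p$ norm is at most a power of $L$. Since $\int h_t(a,a')f(a)^\alpha\,da\to f(a')^\alpha$ uniformly, the density of $X_{2n_s}$ converges uniformly to $f^{2\alpha}/\int f^{2\alpha}$.

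*Step 4: the jump.* By (8), the left side of (14) now equals

$$(1+o(1))\int g(z-a)\,e^{\alpha\langle z-a,B(a)\rangle}\,\varpi_i(da).$$

Apply (T1) with $s^2/\alpha$ in place of $s^2$. At $a=\Pi_iz$ the vector $z-a$ is normal, so $\langle z-a,B(a)\rangle=\frac12\operatorname{tr}S$. The integral is asymptotic to

$$(2\pi s^2/\alpha)^{(d_i-d)/2}\,J_i(z)\,e^{\alpha\operatorname{tr}S/2}\,\frac{f(\Pi_iz)^{2\alpha}}{\int f^{2\alpha}}\,e^{-\alpha\ell_i(z)^2/2s^2}.$$

Dividing by the expansion of $P_i(z)^\alpha$ from (T1) gives (14). □

### B.4 Flux Between Components

Define

$$\Lambda_{ij}(s)=\tfrac12(2\pi s^2/\alpha)^{-d/2}\int_{\mathbb R^d}\min(P_i,P_j)^\alpha,\qquad \eta=\log(P_j/P_i).$$

The quantity $\Lambda_{ij}$ is symmetric in $i$ and $j$. We never need its exact asymptotics, which is why degenerate closest pairs cause no difficulty.

**Lemma B.3 (Symmetry of the Crossing Region).** *For small $s$,*

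$$s^Ce^{-\alpha r^2/8s^2}\le\Lambda_{ij}(s)\le s^{-C}e^{-\alpha r^2/8s^2}. \tag{18}$$

*The probability measure proportional to $\min(P_i,P_j)^\alpha$ concentrates on $Z$ as $s\to0$. Under this measure, $\eta$ converges in law to the density $\frac\alpha4e^{-\alpha|\eta|/2}$.*

*Proof.* Put $\phi=(\ell_i^2-\ell_j^2)/2$ and $\psi=(\ell_i^2+\ell_j^2)/2-r^2/4\ge0$. Then $Z=\{\phi=\psi=0\}$, and

$$\min(P_i,P_j)^\alpha\le\exp\big(-\alpha(r^2/4+\psi+|\phi|)/2s^2\big). \tag{19}$$

This gives the upper bound in (18). For the lower bound, apply (T1) on a ball of radius $s^2$ about a point of $Z$.

On $\mathcal O$, the gradient $\nabla\phi=\Pi_j-\Pi_i$ has length at least $r$. Let $\Phi_u$ be the flow of $\nabla\phi/|\nabla\phi|^2$, and set

$$\mathcal O_s=\{\Phi_u(x):\ \phi(x)=0,\ \psi(x)\le s,\ |u|\le s^{7/4}\}.$$

For small $s$, this set contains $\{\psi+|\phi|\le s^{7/4}\}$. By (19), its complement contributes negligibly. This proves concentration.

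Since $\psi$ is nonnegative and smooth near $Z$, we have $|\nabla\psi|^2\le C\psi$ there. On $\mathcal O_s$ it follows that $\psi(\Phi_ux)=\psi(x)+O(s^{9/4})$. By (T1), uniformly on $\mathcal O_s$,

$$(P_iP_j)(\Phi_ux)=(1+o(1))(P_iP_j)(x),\qquad \eta(\Phi_ux)=\frac u{s^2}+\eta(x)+o(1),\qquad \eta(x)=O(L).$$

The Jacobian of $(x,u)\mapsto\Phi_ux$ is $(1+o(1))/|\nabla\phi(x)|$. Now write $\min(P_i,P_j)^\alpha=(P_iP_j)^{\alpha/2}e^{-\alpha|\eta|/2}$ and integrate in $u$ for fixed $x$. The variable $u/s^2$ ranges over $[-s^{-1/4},s^{-1/4}]$, and $s^{-1/4}\gg L$. The conditional law of $\eta$ therefore has the stated limit, uniformly in $x$. □

**Proposition B.4 (Flux).** *Start the fixed-level chain from any law on $\Omega$, and put $m(i)=\mathbb P(Y_{3n_s}\in T_i)$. Let $F$ be the probability that $Y_{3n_s}\in T_A$ and the next visit to $T$ is in $T_{A^c}$. Uniformly in the initial law,*

$$F=\Lambda_{ij}(s)\big(\beta\,\omega^{d_i}m(i)+O(s^\infty)\big),\qquad \min_Z\frac1{R_i}-o(1)\le\beta\le\max_Z\frac1{R_i}+o(1). \tag{20}$$

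*Proof.* Let $\chi(z)$ be the probability that the chain started at $z$ first meets $T$ in $T_{A^c}$. Let $\mathcal O'\subset\mathcal O$ be any fixed neighborhood of $Z$.

*Reduction to $\mathcal O'$.* By Lemma B.1(b), we may require $Y_{3n_s+1}\in\Gamma$ at negligible cost. A step from $T_l$ is centered within $O(s^2)$ of $M_l$. For small $s$ we have $\ell_A\ge r/2+c$ on $\Gamma\setminus\mathcal O'$. We also have $\ell_l\ge r/2+c$ on $\mathcal O$ for $l\in A\setminus\{i\}$. Up to a negligible error, therefore,

$$F=\int_{\mathcal O'\cap\Gamma}q\chi,\qquad q(z)=\mathbb E\big[g(z-D(Y_{3n_s}));\,Y_{3n_s}\in T_i\big].$$

By Lemma B.1(a) and (8), with probability $1-O(s^\infty)$ the chain lies in a single tube throughout times $n_s,\dots,3n_s$. Condition at time $n_s$ and use (14) and (15). On $\mathcal O$ this gives

$$q=\big((1+o(1))\,m(i)+O(s^\infty)\big)\,(2\pi s^2/\alpha)^{-d/2}\,\omega^{d_i}\,P_i^\alpha/R_i. \tag{21}$$

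*The sign of $\eta$ decides the destination.* Fix $\epsilon>0$. On $\mathcal O$,

$$D(z)=(1-u)\,\Pi_iz+u\,\Pi_jz+o(1),\qquad u=1/(1+e^{-\eta(z)}).$$

Consider the compact set of points $(1-u)a+ua'$, where $(a,a')$ is a closest pair and $0\le u\le1/(1+e^\epsilon)$. These points are regular for $M_i$, and strictly closer to $M_i$ than to any other component. The set thus has a neighborhood that meets no other tube and on which $D=\Pi_i+O(s^2)$.

Choose $\mathcal O'$ small enough in terms of $\epsilon$. From $z\in\mathcal O'$ with $\eta(z)\le-\epsilon$, the next iterate lies in that neighborhood and the following one lies in $T_i$, except with probability $e^{-c/s^2}$. Hence $\chi(z)\le e^{-c/s^2}$. By symmetry, $\chi(z)\ge1-e^{-c/s^2}$ when $\eta(z)\ge\epsilon$.

*Integration.* By (15), $\int_{\mathcal O'\cap\Gamma}q\le e^{-\alpha r^2/8s^2+C/s}$. The region $\eta\le-\epsilon$ thus contributes negligibly to $F$. Since $\eta=\phi/s^2+O(L)$, the set $\mathcal O'\cap\{\eta\ge-\epsilon\}$ lies in $\Gamma$ for small $s$. Up to negligible errors,

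$$(1-o(1))\int_{\mathcal O'\cap\{\eta\ge\epsilon\}}q\ \le\ F\ \le\ \int_{\mathcal O'\cap\{\eta\ge-\epsilon\}}q.$$

On both domains, $\min(P_i,P_j)\le P_i\le e^\epsilon\min(P_i,P_j)$. By Lemma B.3, each domain carries a fraction $\frac12+O(\epsilon)+o(1)$ of $\int\min(P_i,P_j)^\alpha$, and this mass concentrates on $Z$. Insert (21), let $s\to0$, and then let $\epsilon\to0$. □

### B.5 Annealing and Proof of Theorems 2.1 and 2.2

We return to the chain (2). If (U) is not assumed, choose one point of each $Z_{ij}$ to define $R_{ij}$, $R_{ji}$ and $v$.

**Step 1: transfer to the annealed chain.** Put $\zeta_k=1/(s_k^2\log N)$, which is non-decreasing in $k$. Until Step 4, we consider steps with $\zeta_k$ in a fixed compact subset of $(0,\infty)$. There, $O(s^\infty)$ means smaller than every power of $1/\log N$.

By Hölder continuity, $s_k-s_{k+1}\le CN^{-c}$. For the same reason, every fixed nondegenerate interval of values of $\zeta$ contains at least $N/(\log N)^C$ steps. By (18),

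$$\Lambda_{ij}(s_k)=N^{-\zeta_k/\zeta_{ij}+o(1)},\qquad \zeta_{ij}:=\frac8{\alpha r_{ij}^2}. \tag{22}$$

Fix such a step $k$ and put $s=s_k$. Consider the window of steps from $k-3n_s$ to $k+n_s$, whose length is polylogarithmic in $N$. Since $D$ is bounded, we may choose $\Omega$ so large that the probability of being outside it during the window is negligible for every cut. This holds for both the annealed and the fixed-level chain.

On $\Omega$ we have $|\partial_sD_s|\le Cs^{-3}$. By (3), the two chains started from the same point have path densities within a factor $1+O(N^{-c})$ of each other, on paths that stay in $\Omega$ during the window. By Lemma B.1(a), the next visit to $T$ after time $k$ occurs inside the window, up to a negligible error. Hence (20) holds for the annealed chain at time $k$. Also, $\mathbb P(Y_k\notin T)=O(s^\infty)$.

**Step 2: an evolution equation.** Label time $k$ by the first tube visited at a time $\ge k$, using the label $1$ if there is none. Let $m_k$ be the law of this label. Then $m_k(l)=\mathbb P(Y_k\in T_l)+O(s^\infty)$.

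The label can change between $k$ and $k+1$ only when $Y_k\in T$. So, up to a negligible error, the increment of $m_k(A)$ is the difference of the two fluxes across the cut. Define

$$\pi_k(l)=v_l\,(2\pi s_k^2)^{(\alpha-1)d_l/2}.$$

If $ij$ is the shortest edge leaving $A$, then $v_i/R_{ij}=v_j/R_{ji}$. With $\tilde\Lambda_k=\Lambda_{ij}(s_k)\,v_i/R_{ij}$, equation (20) gives

$$m_{k+1}(A)-m_k(A)=\tilde\Lambda_k\Big(\beta_k'\frac{m_k(j)}{\pi_k(j)}-\beta_k\frac{m_k(i)}{\pi_k(i)}+O(s^\infty)\Big). \tag{23}$$

The factors $\beta_k,\beta_k'$ are bounded above and away from zero. Under (U) they tend uniformly to $1$.

**Step 3: equilibration and freezing.** Write $X\approx X'$ if, for large $N$,

$$X\le\kappa X'+O(s^\infty)\qquad\text{and}\qquad X'\le\kappa X+O(s^\infty).$$

Without (U), we require this for some constant $\kappa$. Under (U), we require it for every $\kappa>1$.

Add the tree edges in increasing order of length. Each edge $ij$ merges two clusters $A\ni i$ and $A'\ni j$ into a cluster $Q$. It is the shortest edge leaving $A$, and every edge leaving $Q$ is strictly longer. Put $\zeta_Q=\zeta_{ij}$, with $\zeta_Q=\infty$ for singletons. Let $\pi^Q$ denote the weights $\pi$ evaluated at $s^2=1/(\zeta_Q\log N)$. We prove by induction that

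$$\frac{m_k(l)}{\pi_k(l)}\approx\frac{m_k(Q)}{\pi_k(Q)}\quad(l\in Q),\qquad\text{locally uniformly for }\zeta_k\in(0,\zeta_Q), \tag{24}$$

$$m_k(A)\approx m_k(Q)\,\frac{\pi^Q(A)}{\pi^Q(Q)},\qquad\text{locally uniformly for }\zeta_k\in(\zeta_Q,\infty), \tag{25}$$

and likewise for $A'$. For singletons, (24) is trivial.

Assume (24) for $A$ and $A'$. Fix $\zeta\in(0,\zeta_Q]$ and a small $\epsilon>0$ with $\zeta+\epsilon<\min(\zeta_A,\zeta_{A'})$. Let $p$ and $p'$ be the values of $\pi(A)$ and $\pi(A')$ at $\zeta$. Write $X_k=m_k(A)$ and $X_k'=m_k(A')$. For $\zeta_k\in[\zeta-2\epsilon,\zeta+\epsilon]$, equation (23) and the induction hypothesis give

$$X_{k+1}-X_k\le\tilde\Lambda_k\Big(\kappa\frac{X_k'}{p'}-\frac{X_k}{\kappa p}+O(s^\infty)\Big)$$

for some constant $\kappa$. Under (U), we can take $\kappa=1+O(\epsilon)$. By (18) and (23) applied to $Q$, the sum $X_k+X_k'$ changes by $\tilde\Lambda_kO(s^\infty)$ per step. It is constant if $Q$ is the full index set.

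The numbers $p$ and $p'$ lie between two powers of $s$. Hence $w_k=X_k/p-\kappa^2X_k'/p'$ satisfies

$$w_{k+1}\le(1-\gamma_k)w_k+\gamma_k\,O(s^\infty),\qquad \gamma_k=\frac{\tilde\Lambda_k}\kappa\Big(\frac1p+\frac{\kappa^2}{p'}\Big)\in(0,1).$$

By (22), the sum of $\gamma_k$ over $\zeta_k\in[\zeta-2\epsilon,\zeta-\epsilon]$ is at least $N^c$. Initially $w_k\le s^{-C}$. It follows that $w_k\le O(s^\infty)$ whenever $|\zeta_k-\zeta|\le\epsilon$.

The same holds with $A$ and $A'$ exchanged. On this interval, therefore, both $X_k/p$ and $X_k'/p'$ are within a factor $\kappa^2$ of $(X_k+X_k')/(p+p')$, up to $O(s^\infty)$. A finite cover by such intervals proves (24).

For (25), take $\zeta=\zeta_Q$. By (22) and (23), once $\zeta_k\ge\zeta_Q+\epsilon/2$, each of $X_k$ and $X_k'$ changes by at most $N^{-1-c}$ per step. The total change is at most $N^{-c}$. Since $\epsilon$ is arbitrary, (25) follows.

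**Step 4: the final weights.** Choose $\bar\zeta>\max\zeta_{ij}$ so large that every step with $\zeta_k\ge\bar\zeta$ leaves a tube with probability at most $N^{-2}$. This is possible by (3) and (8). Let $k_1$ be the first such step. Then $\mathbb P(Y_N\in T_i)$ differs from $m_{k_1}(i)$ by less than every power of $1/\log N$.

Let $\{i\}=Q_0\subset\dots\subset Q_J=\{1,\dots,K\}$ be the clusters containing $i$. By (25),

$$\mathbb P(Y_N\in T_i)\approx\prod_{l=1}^J\frac{\pi^{Q_l}(Q_{l-1})}{\pi^{Q_l}(Q_l)}. \tag{26}$$

For every $Q$ we have $\pi^Q(j)\asymp(\log N)^{(1-\alpha)d_j/2}$. The product thus telescopes up to constants, which proves (4).

If $i\in\mathcal S$, the $l$-th factor in (26) tends to $v(Q_{l-1}\cap\mathcal S)/v(Q_l\cap\mathcal S)$, where $v(\cdot)$ denotes the sum of weights. Under (U), this gives $\mathbb P(Y_N\in T_i)\to v_i/v(\mathcal S)$.

**Step 5: the law within a component.** Condition on $Y_{k_1}=y\in T_i$ and kill the chain if it leaves $T_i$. This has probability at most $1/N$. For $k>k_1$, equations (3) and (8) give $\mathbb E\,\ell_i(Y_k)\le Cs_{k_1}\to0$. This finishes the case $d_i=0$.

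For $d_i\ge1$ and $l\ge1$, put $e_k=\mathbb E\varphi_l(\Pi_iY_k)$. By (3) and (9), uniformly for $k>k_1$,

$$e_{k+1}=(1-\lambda_ls_k^2)\,e_k+o(s_k^2)+O\big(s_k(s_k-s_{k+1})\big).$$

The step count in Step 1 gives $\sum_{k>k_1}s_k^2\to\infty$. Moreover, $\sum_{k>k_1}s_k(s_k-s_{k+1})\le s_{k_1}^2\to0$. Hence $e_N\to0$, uniformly in $y$. The eigenfunctions span a dense subspace of $C(M_i)$, so $Y_N$ converges in law to $\varpi_i$.

The events $\{Y_{k_1}\in T_i\}$ and $\{Y_N\in T_i\}$ differ in probability by less than every power of $1/\log N$. By (4), both have probability at least $(\log N)^{-C}$. Conditioning on either therefore gives the same limit. This completes the proof of both theorems. □

### B.6 Proofs of the Corollaries

*Proof of Corollary 3.1.* The closest pairs form a single rotation orbit, so (U) holds. For $u\in\mathbb R^3$, let $\hat u$ be the associated skew-symmetric matrix. The curve $ae^{t\hat u}$ has squared speed $u^\top I_au$. A non-linear configuration has trivial stabilizer in $SO(3)$, so $\operatorname{vol}(M_a)=8\pi^2\sqrt{\det I_a}$.

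The acceleration of the curve at $t=0$ is $a\hat u^2$, and

$$\big\langle\tfrac12(b-a),\,a\hat u^2\big\rangle=\tfrac12u^\top(I_a-I_{ab})u.$$

At the midpoint, therefore, $S=\frac12(I-I_a^{-1}I_{ab})$ and $I-S=\frac12I_a^{-1}(I_a+I_{ab})$. Substituting these and $f=w_a/\operatorname{vol}(M_a)$ into (5) gives

$$R_{ab}=c_\alpha\,w_a^\alpha\,\det(I_a+I_{ab})^{(1-\alpha)/2}\exp\big(\tfrac\alpha4\operatorname{tr}(I_a^{-1}I_{ab})\big),$$

where $c_\alpha$ depends only on $\alpha$. Dividing by $R_{ba}$ proves (7). □

*Proof of Corollary 3.2.* In part 1, uniqueness forces the reflection to exchange $a$ and $a'$. The curvature factors in (5) then cancel. The ratio of the integrals is the intended odds, and the remaining factor is the one stated.

For part 2, take a smooth bump $0\le\phi\le1$ of arbitrarily small support, with $\phi(a)=1$. Replace $f_1$ by $(1-t\phi)f_1$ for $t\in[0,1)$, and renormalize. The normalizing constant cancels in $R_{12}/R_{21}$. This ratio is continuous in $t$ and tends to infinity as $t\to1$, so it takes every value above the original odds. Modifying $f_2$ near $a'$ gives every smaller positive value. □

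## C Related Work

**Strongly Stochastic Samplers.** StoMax and the observation that its variance discrepancy persists are due to Ni et al. [2026]. Their Langevin calculation predicts the law $\varpi_i$ within a component. Jolicoeur-Martineau et al. [2021] showed that annealed Langevin updates carry excess variance around a data point, and corrected it. Our case $\alpha=1$ shows that matching this variance does not give the right weights on manifolds. Hurault et al. [2026] study discretization error as a function of stochasticity. Spagnoletti et al. [2026] analyze multistep consistency sampling, assuming that each exact step preserves the target. The posterior-mean step in (2) lacks that property. Behjoo and Zhang [2026] observe that inference-time noise shifts conformer populations, and develop a continuous-time theory in which the effect vanishes for an exact score.

**Metastability.** The hierarchy of clusters in Appendix B.5 follows the cycle picture of Freidlin and Wentzell [2012]. Counting flux by the next set visited is an idea from transition path theory [E and Vanden-Eijnden, 2006]. Sharp transition rates are known for reversible diffusions [Bovier et al., 2004], non-reversible diffusions with a Gibbs invariant law [Lee and Seo, 2020], and singular wells [Wang and Zhu, 2026a]. For discrete iterations, Azizian et al. [2024] describe long-run weights at exponential order, and Liu et al. [2020] derive finite-step fluctuations and an approximate escape rate. These results do not apply to (2) at the precision needed here. Its invariant law is not explicit, and it crosses the barrier in one jump.

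**Selection by Dimension.** Gibbs measures of a fixed potential concentrate at low temperature on the highest-dimensional manifolds of minimizers [Hwang, 1980]. Wang and Zhu [2026b] study selection among singular minimizers under slow cooling. The middle column of Table 1 is an equilibrium calculation of this type. To our knowledge, the displaced threshold $\tau=1/\sqrt2$, the rate (4), and the weights (5) are new.

## D Limitations

The theorems concern fully refreshed noise at constant temperature. They include the setting $(\gamma,\nu)=(0,0)$ of Ni et al. [2026], but not partial refreshment or schedules that cool to $\tau=0$. We assume an exact score and smooth, disjoint components of zero thickness. The assumption of distinct distances excludes the ties that permutation symmetry can create.

The results are asymptotic in $N$ with the geometry fixed, and we report no experiments. The loss of a component in (4) is only logarithmically fast, so at practical step counts we would expect a population bias rather than complete disappearance.
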